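# Disintegrated optimal transport and the Kolmogorov equation on RCD spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Kolmogorov (kinetic Fokker–Planck) equation is well posed on the tangent bundle of every compact $\mathrm{RCD}(K,N)$ space without boundary, collapsed or not. Relative to free transport, the solution is the gradient flow of the entropy for the disintegrated Monge–Kantorovich metric of Kitagawa and Takatsu: it is the only curve attaining equality in an energy dissipation inequality, and it is the limit of a minimizing movement scheme. It is stable under measured Gromov–Hausdorff convergence when the essential dimension does not drop. It also relaxes to equilibrium at an explicit rate, and yields the heat flow in the high friction limit. The bundle is only measurable and the coefficients are only square integrable. The proofs use neither charts nor a geodesic flow.

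## 1. Introduction

Let $\pi\colon E\to\Omega$ be a bundle of Euclidean spaces and $\sigma$ a probability measure on $\Omega$. Write $\mathcal P^\sigma(E)$ for the probability measures $\mathfrak m$ on $E$ with $\pi_\sharp\mathfrak m=\sigma$, and $\mathfrak m^x$ for the conditional measure over $x$. If $\mathrm{MK}_2$ is the quadratic Monge–Kantorovich metric of a fiber, the *disintegrated Monge–Kantorovich metric* of Kitagawa and Takatsu [KT], with both exponents equal to $2$, is
$$\mathcal{MK}^\sigma(\mathfrak m,\mathfrak n):=\Big(\int_\Omega \mathrm{MK}_2(\mathfrak m^x,\mathfrak n^x)^2\,d\sigma(x)\Big)^{1/2}.$$
It was designed for evolutions acting along fibers over manifolds and singular spaces. The first test case proposed in [KT] is a variational theory of the Kolmogorov equation, which couples transport in the base with diffusion in the tangent spaces.

In this paper we build such a theory over spaces with a synthetic lower Ricci bound. There the equation first has to be defined, and the main difficulty is a chain rule for its weak solutions.

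Throughout, $(\Omega,d,m)$ is a compact $\mathrm{RCD}(K,N)$ space with $N<\infty$ and more than one point, and $m$ is a probability measure of full support. There is an integer $n$, the *essential dimension*, such that the set $\mathcal R$ of points whose only tangent space is $\mathbb R^n$ has full measure [BS].

**Definition 1.1.** A set $S\subset\Omega$ is *null in codimension one* if for each $\eta>0$ it is covered by balls $B_i$ of radii $r_i\le1$ with $\sum_i m(B_i)/r_i<\eta$. We say $\Omega$ is *without boundary* if $\Omega\setminus\mathcal R$ is null in codimension one.

This holds for noncollapsed spaces without boundary in the usual sense, whose singular sets have dimension at most $N-2$ [DG]. In particular it holds for noncollapsed limits of closed manifolds [CC] and for closed Alexandrov spaces. It also holds for collapsed spaces whenever the $r$-neighborhood of $\Omega\setminus\mathcal R$ has measure $o(r)$. An example is $[0,\pi]$ with density proportional to $\sin^{N-1}$, for any $N>1$.

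The tangent module of $\Omega$ has dimension $n$ [GP]. A Borel orthonormal basis identifies the tangent bundle $E=T\Omega$ with $\Omega\times\mathbb R^n$, and nothing below depends on this choice. With $\gamma$ the standard Gaussian, set
$$\mu:=m\otimes\gamma,\qquad L:=\Delta_v-\langle v,\nabla_v\rangle,$$
$$\mathcal A:=W^{1,2}(\Omega)\cap L^\infty(m),\qquad \mathcal D:=\{g\in D(\Delta)\mid \Delta g\in\mathcal A\}.$$
For $F\in\mathcal A$ and $g\in\mathcal D$, define functions of $(x,v)\in E$ by
$$\dot F:=\langle\nabla F,v\rangle,\qquad \ddot g:=\operatorname{Hess}g(v,v)-\operatorname{tr}\operatorname{Hess}g+\Delta g .$$

**Definition 1.2.** Let $\mathcal C$ consist of the functions $\varphi=\Phi(F_1,\dots,F_k,\dot g_1,\dots,\dot g_l)$, where $F_i\in\mathcal A$, $g_j\in\mathcal D$, and $\Phi$ is smooth with all derivatives of polynomial growth. The *free transport operator* is
$$X\varphi:=\sum_i\partial_i\Phi\,\dot F_i+\sum_j\partial_{k+j}\Phi\,\ddot g_j\in L^2(\mu).$$
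Let $\mathcal C_0\subset\mathcal C$ consist of the functions $\Phi(g,\dot g)$ with $g\in\mathcal D^l$ and $\Phi\in C_b^\infty(\mathbb R^{2l})$.

By Lemma 2.2 below, $X\varphi$ depends only on $\varphi$. A *curve* will mean a bounded, weak-$*$ continuous map $u\colon[0,T]\to L^\infty(\mu)$.

**Definition 1.3.** Let $\nu>0$. A curve $u$ is a *solution* of
$$\partial_tu+Xu=\nu Lu\tag{1.1}$$
if $\frac d{dt}\int u\varphi\,d\mu=\int u(X\varphi+\nu L\varphi)\,d\mu$ for every $\varphi\in\mathcal C$.

On a manifold with $m=e^{-U}\mathrm{vol}$, this says that $f=ue^{-U-|v|^2/2}$ is a distributional solution of
$$\partial_tf+\langle v,\nabla_xf\rangle-\langle\nabla U,\nabla_vf\rangle=\nu\operatorname{div}_v(\nabla_vf+vf).$$
We include friction so that the equilibrium $\mu$ is determined by the metric measure structure. The frictionless equation displayed in [KT] is treated in Proposition 4.3.

Next we define the variational objects. Let $H$ be the entropy relative to $\mu$, so that $H(u)=\int u\log u\,d\mu$ for a density $u$. Its slope in the disintegrated metric, with $\sigma=\pi_\sharp(u\mu)$, is
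$$|\partial H|(u):=\limsup_{\mathfrak n\to u\mu\text{ in }\mathcal{MK}^\sigma}\frac{(H(u)-H(\mathfrak n))_+}{\mathcal{MK}^\sigma(u\mu,\mathfrak n)}.$$
A *Markov operator* is a positivity preserving linear operator $Q$ on $L^2(\mu)$ with $Q1=Q^*1=1$.

**Definition 1.4.** The *vertical action* $\mathcal K(u)$ of a curve of probability densities is the infimum of $\int_0^T\!\int|a|^2u\,d\mu\,dt$ over Borel fields $a_t(x,v)\in T_x\Omega$ such that
$$\frac d{dt}\int u\varphi\,d\mu=\int u\,(X\varphi+\langle a,\nabla_v\varphi\rangle)\,d\mu\qquad\text{for }\varphi\in\mathcal C .$$
A *transport step* is a family $(T_h)_{h>0}$ of Markov operators such that $(T_h^*\varphi-\varphi)/h\to X\varphi$ in $L^1(\mu)$ as $h\to0$, for every $\varphi\in\mathcal C_0$.

Without the term $X\varphi$, the action is the fiberwise Benamou–Brenier energy associated to $\mathcal{MK}^\sigma$. On a closed manifold with its volume measure, pushing forward by the geodesic flow is a transport step.

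Finally, suppose compact $\mathrm{RCD}(K,N)$ spaces $\Omega_k$ converge to $\Omega$ in the measured Gromov–Hausdorff sense, realized in a common compact space. We compare functions on their tangent bundles in the manner of [KS].

**Definition 1.5.** We say $g_k\to g$ *in $\mathcal D$* if $g_k\in\mathcal D(\Omega_k)$ converges uniformly to $g\in\mathcal D(\Omega)$ and $\|\Delta g_k\|_\infty+\|\nabla\Delta g_k\|_2$ is bounded. A *test sequence* $\psi_k\to\psi$ is given by $\psi_k=\Phi(g_k,\dot g_k)$ and $\psi=\Phi(g,\dot g)$, where $\Phi\in C_b^\infty$ and $g_k\to g$ in $\mathcal D^l$. We say $f_k\to f$ *in $L^2$* if $\|f_k-\psi_k\|_{L^2(\mu_k)}\to\|f-\psi\|_{L^2(\mu)}$ for every test sequence.

We can now state the main result.

**Theorem 1.6.** *Let $(\Omega,d,m)$ be a compact $\mathrm{RCD}(K,N)$ space without boundary, and let $\nu>0$. Then:*

1. *For every $u_0\in L^\infty(\mu)$ and $T>0$, equation (1.1) has exactly one solution $u_t=S_tu_0$ starting at $u_0$. The operators $S_t$ extend to a strongly continuous semigroup of Markov operators on $L^2(\mu)$, and*
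$$\|u_t\|_2^2+2\nu\int_0^t\|\nabla_vu_s\|_2^2\,ds=\|u_0\|_2^2.\tag{1.2}$$

2. *Every curve $u$ of probability densities satisfies*
$$H(u_0)-H(u_T)\le\frac1{2\nu}\mathcal K(u)+\frac\nu2\int_0^T|\partial H|(u_t)^2\,dt,$$
*with equality if and only if $u$ solves (1.1).*

3. *Transport steps exist. Fix any one of them and a bounded probability density $u^h_0=u_0$. Set $\mathfrak n_j:=(T_hu^h_j)\mu$ and $\sigma_j:=\pi_\sharp\mathfrak n_j$. Then the scheme*
$$u^h_{j+1}\mu:=\operatorname*{argmin}_{\mathfrak m\in\mathcal P^{\sigma_j}(E)}\Big(\frac{\mathcal{MK}^{\sigma_j}(\mathfrak m,\mathfrak n_j)^2}{2h}+\nu H(\mathfrak m)\Big)$$
*is uniquely solvable, and $u^h_{\lfloor t/h\rfloor}\to S_tu_0$ in $L^2(\mu)$ as $h\to0$, for every $t\geq0$.*

4. *Suppose $\Omega_k\to\Omega$ as above, where the $\Omega_k$ are without boundary and have the same essential dimension as $\Omega$. If $f_k\to f$ in $L^2$, then $S^k_tf_k\to S_tf$ in $L^2$ for every $t\geq0$.*

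**Remark 1.7.** The assumption on the boundary cannot be dropped. On $\Omega=[0,1]$, functions in $\mathcal C$ do not depend on $v$ at the endpoints, so both specular and diffuse reflection produce solutions. We do not treat boundary conditions here. The assumption on the dimension in (4) cannot be dropped either; see Remark 4.4.

### Motivation and literature

The heat flow on an RCD space is the gradient flow of the entropy, and it is stable under measured Gromov–Hausdorff convergence [CC, GMS]. Theorem 1.6 is the kinetic counterpart of these facts. We know of no earlier construction of the Kolmogorov semigroup on RCD, Ricci limit or Alexandrov spaces. Part (4) appears to be new even when all the spaces are smooth. On Alexandrov spaces without boundary the geodesic flow exists by [KLP, BMS]. For the equation on smooth manifolds, see Bismut [B] and the recent work of Villani [V].

The form of (2) and (3) comes from the Euclidean theory. Carlen and Gangbo [CG] alternated free transport with steepest descent in the velocity variable, and Park [P] studies a related scheme. The functional in (2) goes back to Duong, Peletier and Zimmer [DPZ]; see [BCDQ, LW] for nonlinear equations. Fibered gradient flows with a fixed base marginal are studied in [PP].

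The chain rule combines two known mechanisms. Ambrosio and Trevisan [AT] extended the DiPerna–Lions theory to Sobolev vector fields on RCD spaces. Their theory does not apply to $X$, since $E$ has no curvature bound and the vertical part of $X$ is only in $L^2$. However, in a Sobolev orthonormal frame it applies to the horizontal part of $X$ at each frozen velocity. The vertical part acts in the directions of diffusion, where an $L^2$ drift is harmless, as in Le Bris and Lions [LL]. Such frames are only available locally, and we show that they cover $\Omega$ up to an error that is small in $W^{1,1}$. That is enough for a first order operator.

Section 2 constructs $X$ and the frames, and Section 3 proves Theorem 1.6. Section 4 treats relaxation to equilibrium, the high friction limit, and the equation without friction.

## 2. Preliminary results

We use the following standard calculus; see [G, S]. Elements of $\mathcal D$ are Lipschitz. The class $\mathcal D$ is stable under composition with smooth functions and contains cutoff functions. The heat flow $P_\varepsilon$ maps $L^2(m)$ into $\mathcal D$. The gradients of countably many elements of $\mathcal D$ span almost every fiber. The gradient of a Sobolev function vanishes a.e. on each of its level sets.

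If $f,g,h\in D(\Delta)$ are Lipschitz, then $\langle\nabla g,\nabla h\rangle\in\mathcal A$ and
$$\|\operatorname{Hess}g\|_2^2\le\|\Delta g\|_2^2-K\|\nabla g\|_2^2,\qquad \nabla\langle\nabla g,\nabla h\rangle=\operatorname{Hess}g(\nabla h)+\operatorname{Hess}h(\nabla g),\tag{2.1}$$
$$2\operatorname{Hess}g(\nabla f,\nabla h)=\langle\nabla f,\nabla\langle\nabla g,\nabla h\rangle\rangle+\langle\nabla h,\nabla\langle\nabla g,\nabla f\rangle\rangle-\langle\nabla g,\nabla\langle\nabla f,\nabla h\rangle\rangle.\tag{2.2}$$
For $g\in\mathcal D$ and $0\le B\in\mathcal A$, Bochner's inequality reads
$$-\frac12\int\langle\nabla|\nabla g|^2,\nabla B\rangle\,dm\ge\int B\,(\langle\nabla g,\nabla\Delta g\rangle+K|\nabla g|^2)\,dm.\tag{2.3}$$

Let $\mathcal V$ be the space of finite sums $\sum F_i\nabla g_i$ with $F_i\in\mathcal A$ and $g_i\in\mathcal D$. Each $e\in\mathcal V$ is bounded, and its divergence and covariant derivative are in $L^2$. Integration by parts and (2.1) give
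$$\Big|\int\big(\langle e,\nabla f\rangle\Delta h+\langle e,\nabla h\rangle\Delta f-\langle\nabla f,\nabla h\rangle\operatorname{div}e\big)dm\Big|\le2\|\nabla e\|_2\|\nabla f\|_4\|\nabla h\|_4 .$$
Hence the commutator estimate of Ambrosio and Trevisan applies, with exponents $q=2$ and $r=s=4$.

**Theorem 2.1** ([AT, Lemma 5.8]). *For $e\in\mathcal V$, $f\in L^4(m)$ and $0<\varepsilon<1$, set*
$$C_\varepsilon(e,f):=\operatorname{div}((P_\varepsilon f)e)-P_\varepsilon\operatorname{div}(fe).$$
*Then $\|C_\varepsilon(e,f)\|_{4/3}\le C(K,e)\|f\|_4$, and $C_\varepsilon(e,f)\to0$ in $L^{4/3}(m)$ as $\varepsilon\to0$.*

We first prove the infinitesimal form of Liouville's theorem.

**Lemma 2.2.** *The class $\mathcal C_0$ is dense in $L^2(\mu)$, and $X$ is a well defined skew-symmetric operator on $\mathcal C$. In Definition 1.3 it suffices to use $\varphi\in\mathcal C_0$.*

*Proof.* The algebra $\mathcal C_0$ consists of bounded functions and generates the Borel sets of $E$ up to null sets, so it is dense. Given $\varphi\in\mathcal C$, replace $F_i$ by $P_\varepsilon F_i$ and multiply $\Phi$ by a large cutoff. By dominated convergence, the resulting functions approximate $\varphi$, $X\varphi$ and $L\varphi$ in $L^2(\mu)$. This proves the last claim.

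We next show $\int X\varphi\,d\mu=0$. By the same approximation and Fourier inversion, it suffices to take $\varphi=e^{i(F+\dot g)}$. Put $\psi:=e^{iF-|\nabla g|^2/2}$. On each fiber,
$$\int\varphi\,d\gamma=\psi,\qquad\int v\varphi\,d\gamma=i\psi\nabla g,\qquad\int(v\otimes v-\mathrm{Id})\varphi\,d\gamma=-\psi\,\nabla g\otimes\nabla g .$$
Therefore
$$\int X\varphi\,d\gamma=i\psi\big(i\langle\nabla F,\nabla g\rangle-\operatorname{Hess}g(\nabla g,\nabla g)+\Delta g\big)=i\operatorname{div}(\psi\nabla g),$$
which has integral zero. Applying this to a product gives $\int\varphi' X\varphi\,d\mu=-\int\varphi X\varphi'\,d\mu$, for any representations of $\varphi,\varphi'\in\mathcal C$. By density, $\varphi=0$ a.e. implies $X\varphi=0$ a.e. ∎

**Definition 2.3.** A *frame* consists of $\kappa\in\mathcal A$ and $e_1,\dots,e_n\in\mathcal V$ that are orthonormal a.e. on $\{\kappa\ne0\}$. A function $0\le\chi\in\mathcal A$ is *framed* if $\chi\kappa=\chi$ for some frame.

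The next lemma is the only place where the absence of boundary enters. Its covering argument follows [BPS2].

**Lemma 2.4.** *If $\Omega$ is without boundary, then for each $\eta>0$ there is a finite sum $\chi$ of framed functions with $0\le\chi\le1$ and $\|1-\chi\|_1+\|\nabla\chi\|_1<\eta$.*

*Proof.* For $g\in\mathcal D^n$, write $A_g$ for the Gram matrix of the gradients, so that $0\le\det A_g\in\mathcal A$. Fix a small $\varepsilon>0$. The constants $C$ below depend only on $K$ and $N$.

All sufficiently small balls centered at a point of $\mathcal R$ carry harmonic, $C$-Lipschitz maps into $\mathbb R^n$ whose Gram matrix is as close as we like to the identity in mean, and whose scaled Hessian is as small as we like in mean square [BPS1]. Multiply such a map by a cutoff in $\mathcal D$. We find $\mathcal R=\bigcup_j\mathcal R_j$, where $\mathcal R_j$ consists of those $x\in\mathcal R$ such that for each $r\le1/j$ some $F=\det A_g$ satisfies
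$$\int_{B_{2r}(x)}(|F-1|^2+r^2|\nabla F|^2)\,dm\le\varepsilon\,m(B_{2r}(x)).\tag{2.4}$$
Choose one such $F$ for each $j$, each $x$ in a countable dense subset of $\mathcal R_j$, and each rational $r\le1/j$. List these functions as $F_\alpha$, $\alpha\in\mathbb N$. Let $\Sigma$ be the set of points $y$ such that for no $\alpha$ do the averages of $F_\alpha$ over $B_s(y)$ have a positive limit as $s\to0$.

**Claim.** $\Sigma$ is null in codimension one.

*Proof of Claim.* It suffices to treat $\Sigma\cap\mathcal R_j$. Let $c(S)<\infty$ be the infimum of $\sum m(B_i)/r_i$ over covers of $S$ with $r_i\le1/(4j)$. Take a chosen ball $B_r(x)$ and its function $F$. Suppose $y\in B_r(x)$ satisfies
$$rs\int_{B_s(y)}|\nabla F|^2dm\le\sqrt\varepsilon\,m(B_s(y))\qquad\text{for all }s\le r/20 .\tag{2.5}$$
By the doubling and Poincaré inequalities, the averages of $F$ over $B_s(y)$ and $B_{s'}(y)$ differ by at most $C\varepsilon^{1/4}(s/r)^{1/2}$ when $s/2\le s'\le s\le r/40$. Thus they converge, and by (2.4) the limit is within $C\varepsilon^{1/4}$ of $1$. So $y\notin\Sigma$.

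Hence (2.5) fails at every $y\in\Sigma\cap B_r(x)$. The $5r$-covering lemma and (2.4) give
$$c(\Sigma\cap B_r(x))\le C\sqrt\varepsilon\,m(B_r(x))/r .$$
Every ball of radius $s\le1/(4j)$ that meets $\mathcal R_j$ lies in a chosen ball of radius between $3s$ and $4s$. Applying this to an arbitrary cover yields $c(\Sigma\cap\mathcal R_j)\le C\sqrt\varepsilon\,c(\Sigma\cap\mathcal R_j)$. For small $\varepsilon$ this forces $c(\Sigma\cap\mathcal R_j)=0$. ◇

Sobolev functions have Lebesgue points outside a set of zero capacity, and the resulting representatives are quasicontinuous [KL]. So there is an open set $O$ outside of which the averages of each $F_\alpha$ converge to a continuous function $F_\alpha^*$, together with $\zeta_0\in\mathcal A$ such that $\mathbb 1_O\le\zeta_0\le1$ and $\|\zeta_0\|_{W^{1,2}}<\eta$.

The set $\Sigma\setminus O=\bigcap_\alpha\{F^*_\alpha=0\}$ is compact. Cover it by finitely many balls with $r_i\le 1$ and $\sum m(B_i)/r_i<\eta$. Let $\zeta$ be the maximum of $\zeta_0$ and the standard Lipschitz cutoffs of these balls, and put $\chi:=1-\zeta$. Then $\|1-\chi\|_1+\|\nabla\chi\|_1\le C\eta$. By compactness there are $l$ and $\delta>0$ with $\max_{\alpha\le l}F_\alpha>3\delta$ a.e. on $\{\chi\ne0\}$.

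Let $\omega_\alpha\in[0,1]$ be a Lipschitz function of $F_\alpha$, equal to $0$ when $F_\alpha\le2\delta$ and to $1$ when $F_\alpha\ge3\delta$. Then $\chi$ is the sum over $\alpha\le l$ of the functions
$$\chi\,\omega_\alpha\Big/\max\Big\{1,\sum_{\alpha'\le l}\omega_{\alpha'}\Big\}.$$
Each of them is framed. Indeed, if $F_\alpha=\det A_g$, let $\kappa$ be a Lipschitz function of $F_\alpha$ equal to $0$ below $\delta$ and to $1$ above $2\delta$. Set $e_a:=\sum_b M_{ab}(A_g)\nabla g_b$, where $M$ is smooth and $M(A_g)=A_g^{-1/2}$ on $\{F_\alpha\ge\delta\}$. ∎

## 3. Proof of Theorem 1.6

From now on $\Omega$ is without boundary. We treat the four parts in separate subsections.

### 3.1. Existence and uniqueness

Fix a frame and set $V:=\{\kappa\neq0\}$. The coordinates $z_a:=\langle e_a,v\rangle$ identify $(\pi^{-1}(V),\mu)$ with $(V\times\mathbb R^n,m\otimes\gamma)$. For $z\in\mathbb R^n$ let $Z:=\sum_az_ae_a\in\mathcal V$. On $V\times\mathbb R^n$ let
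$$\Gamma_a:=Xz_a=\langle\nabla_Ze_a,Z\rangle-\operatorname{tr}\nabla e_a+\operatorname{div}e_a .\tag{3.1}$$
This is a polynomial in $z$ with coefficients in $L^2(m)$, and we extend it by zero outside $V$.

A *local test function* is $\varphi=\kappa F\theta(z)\in\mathcal C$ with $F\in\mathcal A$ and $\theta\in C_c^\infty(\mathbb R^n)$. It satisfies
$$X\varphi=\langle Z,\nabla\varphi\rangle+\Gamma\cdot\nabla_z\varphi .$$
Here $\nabla$, $\operatorname{div}$ and $P_\varepsilon$ act in $x$ at fixed $z$.

Write $\operatorname{div}_\gamma:=\operatorname{div}_z-z\,\cdot$ for the Gaussian divergence. For a curve $u$, put $\rho:=\kappa u$, regarded as a function on $[0,T]\times\Omega\times\mathbb R^n$. Then $\frac d{dt}\int u\varphi\,d\mu-\int uX\varphi\,d\mu$ is the pairing of $F\theta$, with respect to $m\otimes\gamma$, with
$$\partial_t\rho+\operatorname{div}(\rho Z)+\operatorname{div}_\gamma(\rho\Gamma)-u\dot\kappa .\tag{3.2}$$
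By Lemma 2.2 this expression vanishes for $u=1$. Thus
$$\operatorname{div}Z+\operatorname{div}_\gamma\Gamma=0\qquad\text{a.e. on }V\times\mathbb R^n.\tag{3.3}$$
Below, $L^p_{\rm loc}$ means $L^p$ on $[0,T]\times\Omega\times\{|z|\le r\}$ for every $r$.

**Lemma 3.1.** *If $u$ solves (1.1), then $\nabla_z\rho\in L^2_{\rm loc}$.*

*Proof.* In this proof we use Lebesgue measure in $z$. The expression (3.2) equals $\nu L\rho$. Since $\rho$ is bounded, for $\theta\in C_c^\infty$ the function $f:=\theta(z)\rho$ satisfies
$$\partial_tf+\operatorname{div}(fZ)-\nu\Delta_zf=\operatorname{div}_zW+w,$$
with $W,w\in L^2$ compactly supported in $z$.

Let $\eta_\delta$ be a standard mollifier in $z$, with $\delta=\sqrt\varepsilon$. Denote the application of $P_\varepsilon\eta_\delta*$ by a subscript $\varepsilon$. Since $Z$ is linear in $z$,
$$\eta_\delta*(fZ)=(\eta_\delta*f)Z-\delta Y,\qquad\|Y\|_\infty\le C\|f\|_\infty .$$
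Consequently
$$\partial_tf_\varepsilon+\operatorname{div}(f_\varepsilon Z)-\nu\Delta_zf_\varepsilon=C_\varepsilon(Z,\eta_\delta*f)+\delta P_\varepsilon\operatorname{div}Y+\operatorname{div}_zW_\varepsilon+w_\varepsilon .$$
The first term on the right is bounded in $L^1$ by Theorem 2.1. The second is bounded in $L^2$, because $\|P_\varepsilon\operatorname{div}Y\|_2\le\varepsilon^{-1/2}\|Y\|_2$.

Multiply by the uniformly bounded function $f_\varepsilon$ and integrate, using $\int f_\varepsilon\operatorname{div}(f_\varepsilon Z)\,dm=\frac12\int f_\varepsilon^2\operatorname{div}Z\,dm$. We obtain
$$\nu\|\nabla_zf_\varepsilon\|_2^2\le C+\|W\|_2\|\nabla_zf_\varepsilon\|_2,$$
with $C$ independent of $\varepsilon$. Let $\varepsilon\to0$. ∎

We now prove the chain rule for curves satisfying
$$\frac d{dt}\int u\varphi\,d\mu=\int\big(uX\varphi+\langle G,\nabla_v\varphi\rangle+b\varphi\big)\,d\mu.\tag{3.4}$$

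**Lemma 3.2.** *Suppose (3.4) holds for the local test functions of a frame, and $\kappa G,\ \kappa b,\ \kappa\nabla_vu\in L^2_{\rm loc}$. Let $\varphi=\chi\theta(z)$, where $\chi\in\mathcal A$, $\chi\kappa=\chi$ and $\theta\in C_c^\infty$. Then for $\beta\in C^2(\mathbb R)$ and $t\le T$,*
$$\Big[\int\beta(u)\varphi\,d\mu\Big]_0^t=\int_0^t\!\!\int\Big(\beta(u)X\varphi+\langle G,\nabla_v(\beta'(u)\varphi)\rangle+b\beta'(u)\varphi\Big)d\mu\,ds .\tag{3.5}$$

*Proof.* By (3.2) and (3.3),
$$\partial_t\rho+\operatorname{div}(\rho Z)=q-\operatorname{div}_\gamma(\kappa G),\qquad q:=\rho\operatorname{div}Z-\Gamma\cdot\nabla_z\rho+u\dot\kappa+\kappa b .$$
Here $q\in L^1_{\rm loc}$, since $\Gamma$ and $\nabla_z\rho$ are both in $L^2_{\rm loc}$. This time we regularize only in $x$. The function $\rho_\varepsilon:=P_\varepsilon\rho$ is bounded and Lipschitz in $x$, and
$$\partial_t\rho_\varepsilon+\operatorname{div}(\rho_\varepsilon Z)=P_\varepsilon q+C_\varepsilon(Z,\rho)-\operatorname{div}_\gamma P_\varepsilon(\kappa G).$$
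Thus $\partial_t\rho_\varepsilon\in L^1_{\rm loc}+\operatorname{div}_zL^2_{\rm loc}$, while $\nabla_z\rho_\varepsilon=P_\varepsilon\nabla_z\rho\in L^2_{\rm loc}$. A mollification in $z$ at fixed $\varepsilon$ therefore justifies testing with $\beta'(\rho_\varepsilon)\varphi$. With integrals taken against $m\otimes\gamma$, we get
$$\begin{aligned}\Big[\int\beta(\rho_\varepsilon)\varphi\Big]_0^t=\int_0^t\!\!\int\Big(&\beta(\rho_\varepsilon)\langle Z,\nabla\varphi\rangle+\big(\beta(\rho_\varepsilon)-\rho_\varepsilon\beta'(\rho_\varepsilon)\big)\varphi\operatorname{div}Z\\&+\big(P_\varepsilon q+C_\varepsilon(Z,\rho)\big)\beta'(\rho_\varepsilon)\varphi+P_\varepsilon(\kappa G)\cdot\nabla_z(\beta'(\rho_\varepsilon)\varphi)\Big).\end{aligned}$$

By Theorem 2.1 and dominated convergence, $C_\varepsilon(Z,\rho)\to0$ in $L^1_{\rm loc}$. Also $P_\varepsilon q\to q$ in $L^1_{\rm loc}$, while $\rho_\varepsilon$, $\nabla_z\rho_\varepsilon$ and $P_\varepsilon(\kappa G)$ converge strongly in $L^2_{\rm loc}$. Hence the identity holds for $\rho$, without the commutator.

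Insert the definition of $q$. The two terms $\rho\beta'(\rho)\varphi\operatorname{div}Z$ cancel, and $\dot\kappa\varphi=0$ a.e. By (3.3),
$$-\int\varphi\,\Gamma\cdot\nabla_z\beta(\rho)=\int\beta(\rho)\big(\Gamma\cdot\nabla_z\varphi-\varphi\operatorname{div}Z\big).$$
The terms containing $\beta(\rho)$ now add up to $\beta(\rho)X\varphi$. Since $\rho=u$ where $\chi\ne0$, this is (3.5). ∎

**Proposition 3.3.** *If a curve $u$ satisfies (3.4) for all $\varphi\in\mathcal C$, with $b=0$ and $G,\nabla_vu\in L^2([0,T]\times E)$, then for $\beta\in C^2(\mathbb R)$,*
$$\Big[\int\beta(u)\,d\mu\Big]_0^t=\int_0^t\!\!\int\beta''(u)\langle G,\nabla_vu\rangle\,d\mu\,ds.\tag{3.6}$$
*Every solution of (1.1) satisfies these assumptions with $G=-\nu\nabla_vu$.*

*Proof.* Let $\chi$ be framed and $\varphi_r:=\chi\theta(z/r)$, where $0\le\theta\le1$ and $\theta=1$ near $0$. As $r\to\infty$, we have $X\varphi_r\to\dot\chi$ in $L^1$, while $\nabla_v\varphi_r$ and $L\varphi_r$ tend to zero boundedly. Pass to the limit in (3.5), sum over the framed functions in Lemma 2.4, and let $\eta\to0$ there. Since $\beta(u)$ is bounded and $\|\dot\chi\|_1\le\|\nabla\chi\|_1$, we obtain (3.6).

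Now let $u$ be a solution. By Lemmas 3.1 and 2.4, the weak gradient $\nabla_vu$ exists on almost every fiber. Lemma 3.2 applies with $G=-\nu\nabla_vu$ and $\beta(s)=s^2$, giving
$$\Big[\int u^2\varphi_r\,d\mu\Big]_0^T+2\nu\int_0^T\!\!\int\varphi_r|\nabla_vu|^2d\mu\,dt=\int_0^T\!\!\int u^2(X\varphi_r+\nu L\varphi_r)\,d\mu\,dt .$$
The same two limits and Fatou's lemma show $\nabla_vu\in L^2$. ∎

For existence we need a substitute for the geodesic flow.

**Lemma 3.4.** *There exists a transport step.*

*Proof.* Being skew-symmetric and densely defined, $X$ is closable in $L^2(\mu)$. Let $\mathcal H$ be the domain of its closure. If $\beta$ is smooth with bounded derivatives of all positive orders, the rule $X\beta(f)=\beta'(f)Xf$ passes from $\mathcal C$ to $\mathcal H$. The form
$$\mathcal E_h(f,\psi):=\int(f\psi+h\psi Xf+h^2Xf\,X\psi)\,d\mu$$
is bounded and coercive on $\mathcal H$. Define $f=T_hu$ by $\mathcal E_h(f,\psi)=\int u\psi\,d\mu$ for all $\psi\in\mathcal H$. Then $T_h1=T_h^*1=1$.

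Suppose $u\ge0$. Take $\psi=\beta(f)$, with $\beta\in C_b^\infty$ nondecreasing, negative on $(-\infty,0)$ and zero elsewhere. Since $\int\beta(f)Xf\,d\mu=0$, we get $\int f\beta(f)\,d\mu\le0$, so $f\ge0$.

For $\varphi\in\mathcal C$ put $\xi:=(T_h^*\varphi-\varphi)/h$. Then
$$\mathcal E_h(\psi,\xi)=\int(\psi-hX\psi)X\varphi\,d\mu\qquad\text{for }\psi\in\mathcal H .$$
Choosing $\psi=\xi$ gives
$$\|\xi\|_2^2+\|hX\xi\|_2^2=\int(\xi-hX\xi)X\varphi\,d\mu .$$
So $\xi$ and $hX\xi$ are bounded in $L^2$, and $hX\xi\rightharpoonup0$ by skew-symmetry. The first identity with $\psi$ fixed shows $\xi\rightharpoonup X\varphi$. The second then gives $\limsup\|\xi\|_2\le\|X\varphi\|_2$, so the convergence is strong. ∎

*Proof of Theorem 1.6 (1).*

**(Uniqueness):** Proposition 3.3 with $\beta(s)=s^2$ gives (1.2) for every solution. Apply it to the difference of two solutions.

**(Existence):** The operator $Q_h:=e^{\nu hL}T_h$ is Markov. The contractions $T_h^*$ converge strongly to the identity in $L^1$. Hence for $\varphi\in\mathcal C_0$,
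$$\frac{Q_h^*\varphi-\varphi}h=T_h^*\frac{e^{\nu hL}\varphi-\varphi}h+\frac{T_h^*\varphi-\varphi}h\to\nu L\varphi+X\varphi\quad\text{in }L^1 .$$
The functions $u^h_t:=Q_h^{\lfloor t/h\rfloor}u_0$ are bounded by $\|u_0\|_\infty$. Uniformly in $t\le T$, they satisfy
$$\int(u_t^h-u_0)\varphi\,d\mu=\int_0^t\!\!\int u^h_s(X\varphi+\nu L\varphi)\,d\mu\,ds+o(1).\tag{3.7}$$
By the Arzelà–Ascoli argument, a subsequence converges weakly-$*$ at each time to a solution. By uniqueness the whole family converges.

Thus $S_t$ is Markov, and uniqueness gives the semigroup law. A weakly continuous contraction semigroup on $L^2$ is strongly continuous. ∎

**Remark 3.5.** Let $Jf(x,v):=f(x,-v)$. Then $S_t^*=JS_tJ$. Indeed, $XJ=-JX$ and $LJ=JL$. So for bounded $f$, the curve $\tilde u_s:=JS_{t-s}Jf$ satisfies (3.4) with $G=+\nu\nabla_v\tilde u$ and $b=0$. Applying (3.6) with $\beta(s)=s^2$ to $S_su_0\pm\tilde u_s$ shows that $\int\tilde u_s\,S_su_0\,d\mu$ does not depend on $s$.

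### 3.2. Energy dissipation

Let $I(u):=\int|\nabla_vu|^2/u\,d\mu\in[0,\infty]$. This functional is convex and weak-$*$ lower semicontinuous on uniformly bounded densities. For $\mathfrak n\in\mathcal P^\sigma(E)$ we have
$$H(\mathfrak n)=\operatorname{Ent}(\sigma\,|\,m)+\int\operatorname{Ent}(\mathfrak n^x\,|\,\gamma)\,d\sigma(x).\tag{3.8}$$
Recall from [AGS] that $\operatorname{Ent}(\cdot\,|\,\gamma)$ is geodesically convex for $\mathrm{MK}_2$, that its squared slope is the relative Fisher information, and that its gradient flow is $e^{sL}$.

**Lemma 3.6.** *For a bounded probability density $u$, we have $|\partial H|(u)^2=I(u)$.*

*Proof.* Convexity in each fiber, (3.8) and the Cauchy–Schwarz inequality give $H(u)-H(\mathfrak n)\le I(u)^{1/2}\mathcal{MK}^\sigma(u\mu,\mathfrak n)$. Conversely, $u_s:=e^{sL}u$ has the same base marginal as $u$, and
$$H(u)-H(u_s)=\int_0^sI(u_r)\,dr,\qquad\mathcal{MK}^\sigma(u\mu,u_s\mu)^2\le s\int_0^sI(u_r)\,dr .$$
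Hence $|\partial H|(u)^2\ge\liminf_{s\to0}s^{-1}\int_0^sI(u_r)\,dr\ge I(u)$. ∎

*Proof of Theorem 1.6 (2).* For the inequality we may assume the right-hand side is finite. The admissible fields of finite action form a closed affine subspace of $L^2(u\,d\mu\,dt)$, so $\mathcal K(u)$ is attained by some $a$. Since $u$ is bounded, $G:=ua$ and $\nabla_vu$ belong to $L^2$.

Apply (3.6) with $\beta(s)=(s+\delta)\log(s+\delta)$ for $s\ge 0$, and let $\delta\to0$. By dominated convergence, $H(u_T)-H(u_0)=\iint\langle a,\nabla_vu\rangle\,d\mu\,dt$. Therefore
$$H(u_T)-H(u_0)+\frac{\mathcal K(u)}{2\nu}+\frac\nu2\int_0^TI(u_t)\,dt=\frac1{2\nu}\int_0^T\!\!\int\Big|a+\nu\frac{\nabla_vu}u\Big|^2u\,d\mu\,dt .$$
This proves the inequality. Equality forces $ua=-\nu\nabla_vu$, which is (1.1).

Conversely, let $u$ be a solution. The same choice of $\beta$ and monotone convergence give
$$H(u_t)+\nu\int_0^tI(u_s)\,ds=H(u_0).\tag{3.9}$$
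The field $a=-\nu\nabla_vu/u$ is admissible, so $\mathcal K(u)\le\nu^2\int_0^TI(u_t)\,dt$, and equality holds. ∎

### 3.3. Minimizing movements

Let $\tau>0$ and let $q$ be a bounded probability density with respect to $\gamma$. The functional $\mathrm{MK}_2(\cdot,q\gamma)^2/(2\tau)+\operatorname{Ent}(\cdot\,|\,\gamma)$ has a unique minimizer $p\gamma$, which depends continuously on $q\gamma$. With $W:=\mathrm{MK}_2(p\gamma,q\gamma)$, it satisfies
$$\tau\int\frac{|\nabla p|^2}p\,d\gamma\le\frac{W^2}\tau\le\operatorname{Ent}(q\gamma\,|\,\gamma)-\operatorname{Ent}(p\gamma\,|\,\gamma),\tag{3.10}$$
$$\Big|\int\big((p-q)\theta-\tau pL\theta\big)\,d\gamma\Big|\le\tfrac12\|\nabla^2\theta\|_\infty W^2\qquad\text{for }\theta\in C_b^\infty(\mathbb R^n).\tag{3.11}$$
See [JKO] and [AGS, Lemma 3.1.3 and Theorem 4.1.2]. We also need a maximum principle, whose proof is due to Otto [O].

**Lemma 3.7.** $\|p\|_\infty\le\|q\|_\infty$.

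*Proof.* Suppose $B:=\{p>\|q\|_\infty\}$ has positive measure. Then an optimal coupling from $q\gamma$ to $p\gamma$ charges $B^c\times B$. Let $p_0\gamma$ and $p_1\gamma$ be the marginals of that part. For $0<s<1$, the measure $(p+s(p_0-p_1))\gamma$ is no farther from $q\gamma$ than $p\gamma$ is. The right derivative of its entropy at $s=0$ is $\int(p_0-p_1)\log p\,d\gamma\in[-\infty,0)$. This contradicts minimality. ∎

*Proof of Theorem 1.6 (3).* Transport steps exist by Lemma 3.4. By (3.8), the unique minimizer in the scheme is obtained by solving the problem above in each fiber, with $\tau=\nu h$. Continuous dependence on $q\gamma$ makes the result measurable in $x$. By Lemma 3.7, $0\le u^h_j\le M:=\|u_0\|_\infty$.

Let $d_j:=\mathcal{MK}^{\sigma_j}(u^h_{j+1}\mu,\mathfrak n_j)$. Markov operators do not increase $H$, so (3.10) gives
$$\nu hI(u^h_{j+1})\le\frac{d_j^2}{\nu h}\le H(u^h_j)-H(u^h_{j+1}).\tag{3.12}$$
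In particular $\sum_jd_j^2\le\nu hH(u_0)$. For $\varphi\in\mathcal C_0$, (3.11) and the definition of a transport step give, uniformly in $j$,
$$\int(u^h_{j+1}-u^h_j)\varphi\,d\mu=h\int(u^h_jX\varphi+\nu u^h_{j+1}L\varphi)\,d\mu+O(d_j^2)+o(h).$$
Summing, $\bar u^h_t:=u^h_{\lfloor t/h\rfloor}$ satisfies (3.7). By uniqueness it converges weakly-$*$ to $u_t=S_tu_0$ for each $t$.

By (3.12), $H(\bar u^h_t)+\nu\int_h^tI(\bar u^h_s)\,ds\le H(u_0)$ for $t\ge h$. Lower semicontinuity, Fatou's lemma and (3.9) imply $\limsup_hH(\bar u^h_t)\le H(u_t)$. The function $s\log s-s^2/(2M)$ is convex on $[0,M]$, so its integral is weakly lower semicontinuous. Hence $\limsup_h\|\bar u^h_t\|_2\le\|u_t\|_2$, and the convergence is strong. ∎

### 3.4. Stability

We use the following consequences of the stability theory in [GMS, AH]. Convergence on the base has its usual meaning there.

- If $g_k\to g$ and $h_k\to h$ in $\mathcal D$, these functions are uniformly Lipschitz. Moreover $\Delta g_k\to\Delta g$ and $\langle\nabla g_k,\nabla h_k\rangle\to\langle\nabla g,\nabla h\rangle$ strongly in $L^2$.
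- If $F_k\to F$ in $L^2$ with a uniform $L^\infty$ bound, then $P_sF_k\to P_sF$ in $\mathcal D$ for each $s>0$.
- Every $g\in\mathcal D(\Omega)$ is a limit in $\mathcal D$. To see this, apply $(1-\Delta)^{-1}$ to a truncated $W^{1,2}$ recovery sequence for $g-\Delta g$.

We first place all the bundles on one probability space.

**Lemma 3.8.** *There are random variables $\xi_k\in E_k$ and $\xi\in E$, with laws $\mu_k$ and $\mu$, such that $(g_k,\dot g_k)(\xi_k)\to(g,\dot g)(\xi)$ in $L^2$ whenever $g_k\to g$ in $\mathcal D$.*

*Proof.* Choose $\{g^j\}_{j\in\mathbb N}\subset\mathcal D(\Omega)$ dense in $W^{1,2}$, and $g^j_k\to g^j$ in $\mathcal D$. Given the base point, $(\dot g^j_k)_j$ is a centered Gaussian family with covariances $\langle\nabla g^i_k,\nabla g^j_k\rangle$. By the first fact above, the laws of $(g^j_k,\dot g^j_k)_j$ converge weakly in $\mathbb R^{\mathbb N}$.

Apply Skorokhod's representation theorem, and lift the resulting variables to $E_k$ and $E$ using regular conditional distributions. Fourth moments are bounded, so the claim holds for each $g^j$. It extends to any $g_k\to g$ because $\|g_k-g^j_k\|_{W^{1,2}}\to\|g-g^j\|_{W^{1,2}}$. ∎

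From now on we identify functions on $E_k$ and $E$ with random variables. Test sequences converge in $L^2$ and their limits are dense. So convergence in the sense of Definition 1.5 is ordinary $L^2$ convergence.

**Lemma 3.9.** *If all the spaces have essential dimension $n$, then $X\psi_k\to X\psi$ and $L\psi_k\to L\psi$ in $L^1$ for every test sequence.*

*Proof.* Let $f_k\to f$, $g_k\to g$ and $h_k\to h$ in $\mathcal D$. Put $F_k:=\langle\nabla g_k,\nabla h_k\rangle$ and $F:=\langle\nabla g,\nabla h\rangle$.

**Claim 1.** $F_k\to F$ and $\Delta g_k\to\Delta g$ in $L^2$, as random variables.

*Proof of Claim 1.* By (2.1), $\|F_k-P_sF_k\|_2\le\sqrt s\,\|\nabla F_k\|_2\le C\sqrt s$. Also $P_sF_k\to P_sF$ in $\mathcal D$, so Lemma 3.8 applies to this sequence. Let $k\to\infty$ and then $s\to0$. The same argument works for $\Delta g_k$. ◇

**Claim 2.** $\langle\nabla F_k,\nabla f_k\rangle\to\langle\nabla F,\nabla f\rangle$ in $L^1$.

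*Proof of Claim 2.* We use the truncation method of Boccardo and Murat [BM]. For $B\in\mathcal A(\Omega_k)$, apply (2.3) to $\|B\|_\infty\pm B$ and polarize. This gives
$$\Big|\int\langle\nabla F_k,\nabla B\rangle\,dm_k\Big|\le C\|B\|_\infty .$$
Replacing $B$ by $P_sB$ gives the same bound for $P_sF_k$, and hence for $R:=F_k-P_sF_k$.

Take for $B$ the truncation of $R$ at the levels $\pm\delta$. Then $\int_{\{|R|<\delta\}}|\nabla R|^2dm_k\le C\delta$. Moreover $m_k(\{|R|\ge\delta\})\le Cs/\delta^2$ and $\|\nabla R\|_2\le C$. With $\delta=s^{1/3}$ we obtain
$$\|\nabla(F_k-P_sF_k)\|_1\le Cs^{1/6},$$
uniformly in $k$, and likewise for $F$. By Claim 1, $\langle\nabla P_sF_k,\nabla f_k\rangle\to\langle\nabla P_sF,\nabla f\rangle$. Now let $s\to0$. ◇

Next take $f_k\to f$ in $\mathcal D^n$, and form the matrices
$$A_k^{ij}:=\langle\nabla f_k^i,\nabla f_k^j\rangle,\qquad M_k^{ij}:=\operatorname{Hess}g_k(\nabla f_k^i,\nabla f_k^j).$$
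By the two claims and (2.2), they converge in probability to the corresponding matrices $A$ and $M$ on $\Omega$. The fibers have dimension $n$, so wherever $\det A_k>0$ the vectors $\nabla f^i_k$ form a basis. There,
$$\ddot g_k=M_k(A_k^{-1}\dot f_k,A_k^{-1}\dot f_k)-\operatorname{tr}(A_k^{-1}M_k)+\Delta g_k .$$
Thus $\ddot g_k\to\ddot g$ in probability on the event $\{\det A>0\}$. Countably many such events cover the probability space up to a null set. Since $\ddot g_k$ is bounded in $L^2$ by (2.1), it converges in $L^1$, and so does $X\psi_k$.

Finally, $L\psi_k$ is bounded in $L^2$ and is a fixed continuous function of the defining functions $g_k$, of $\dot g_k$, and of their Gram matrix. So it converges as well. ∎

*Proof of Theorem 1.6 (4).* Say that a uniformly bounded sequence $f_k$ converges *weakly* to $f$ if $\int f_k\psi_k\,d\mu_k\to\int f\psi\,d\mu$ for all test sequences. By approximation, the same then holds for any sequence $\psi_k\to\psi$ in $L^1$.

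Suppose $f_k\to f$ weakly. For each test sequence, the functions $t\mapsto\int(S^k_tf_k)\psi_k\,d\mu_k$ are uniformly Lipschitz and bounded by $C\|\psi_k\|_1$. By a diagonal argument, a subsequence of $S^k_tf_k$ converges weakly, for every $t$, to a curve $u_t$ with $u_0=f$. Lemmas 3.9 and 2.2 show that $u$ solves (1.1). By uniqueness, $S^k_tf_k\to S_tf$ weakly along the whole sequence. By Remark 3.5 the adjoints have the same property.

For a test sequence $\psi_k\to\psi$, apply this twice:
$$\|S^k_t\psi_k\|_2^2=\int\psi_k\,(S^k_t)^*S^k_t\psi_k\,d\mu_k\to\int\psi\,S_t^*S_t\psi\,d\mu=\|S_t\psi\|_2^2 .$$
Weak convergence and convergence of norms give $S^k_t\psi_k\to S_t\psi$ in $L^2$. The general case follows because the semigroups are contractions and $\mathcal C_0$ is dense. ∎

## 4. Further properties of the Kolmogorov semigroup

Let $(g_i)_{i\ge1}\subset\mathcal D$ be an orthonormal basis of the mean zero functions in $L^2(m)$, with $-\Delta g_i=\lambda_ig_i$. Put $\lambda:=\min_i\lambda_i>0$ and $K^-:=\max\{-K,0\}$. Gaussian integration by parts gives, for $g\in\mathcal D$,
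$$\Big|\int u\dot g\,d\mu\Big|\le\|\nabla_vu\|_2\|\nabla g\|_2,\qquad\Big|\int u(\ddot g-\Delta g)\,d\mu\Big|\le\|\nabla_vu\|_2\|\operatorname{Hess}g\|_2 .\tag{4.1}$$

We first prove exponential relaxation. For $K\ge0$ and $\nu=\sqrt\lambda$ the rate has order $\sqrt\lambda$, as found in $\mathbb R^n$ by Cao, Lu and Wang [CLW] and on manifolds by Eberle and Lörler [EL]. The proof is the modified norm method of [DMS]; see also [FLL].

**Proposition 4.1.** *If $u_0\in L^2(\mu)$ has mean zero, then*
$$\|S_tu_0\|_2\le\sqrt3\,\exp\Big(-\frac{\nu\lambda\,t}{6(2\lambda+K^-+\nu^2)}\Big)\|u_0\|_2 .$$

*Proof.* By density, assume $u_0$ is bounded. Let $\bar u$ be the fiber average of $u=S_tu_0$, and let $D:=\|\nabla_vu\|_2$. The Gaussian Poincaré inequality gives $\|u-\bar u\|_2\le D$. Set
$$a_i:=\int ug_i\,d\mu,\qquad b_i:=\int u\dot g_i\,d\mu,\qquad B:=\sum_i\frac{a_ib_i}{\lambda_i}.$$
Then $\sum a_i^2=\|\bar u\|_2^2$ and $\sum b_i^2/\lambda_i\le\|u-\bar u\|_2^2$. Hence $|B|\le\|u\|_2^2/(2\sqrt\lambda)$.

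The equation gives $a_i'=b_i$ and $b_i'=\int u\ddot g_i\,d\mu-\nu b_i$. Differentiate the $l$th partial sum of $B$, and apply (4.1) and (2.1) to $g=\sum_{i\le l}a_ig_i/\lambda_i$. Letting $l\to\infty$, we obtain in the sense of distributions
$$B'\le D^2-\|\bar u\|_2^2+\frac{\sqrt{\lambda+K^-}+\nu}{\sqrt\lambda}D\|\bar u\|_2\le\frac{2\lambda+K^-+\nu^2}\lambda D^2-\frac12\|\bar u\|_2^2 .$$

Let $\varepsilon:=\nu\lambda/(2(2\lambda+K^-+\nu^2))$, so that $\varepsilon\le\min\{\nu,\sqrt\lambda/2\}$. Then $\mathcal F:=\frac12\|u\|_2^2+\varepsilon B$ lies between $\frac14\|u\|_2^2$ and $\frac34\|u\|_2^2$. By (1.2),
$$\mathcal F'\le-\frac\nu2D^2-\frac\varepsilon2\|\bar u\|_2^2\le-\frac\varepsilon2\|u\|_2^2\le-\frac{2\varepsilon}3\mathcal F .$$
Gronwall's lemma finishes the proof. ∎

Next we recover the heat flow of $\Omega$. Write $S^\nu_t$ to display the dependence on $\nu$.

**Proposition 4.2.** *For $f\in L^2(m)$ and $t\ge0$, we have $S^\nu_{\nu t}f\to P_tf$ in $L^2(\mu)$ as $\nu\to\infty$.*

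*Proof.* It suffices to take $f=g_i$. The function $\varphi:=g_i+\dot g_i/\nu$ satisfies $(X+\nu L)\varphi=\ddot g_i/\nu$. For any solution $u$ put $y(s):=\int u_s\varphi\,d\mu$. By (4.1), for $\nu\ge1$,
$$|y'+\lambda_iy/\nu|\le C_i\|\nabla_vu_s\|_2/\nu .$$
By (1.2), the integral of the right-hand side over $[0,\nu t]$ is at most $C_i\sqrt t\,\|u_0\|_2/\nu$. Hence
$$\Big|\int\big(u_{\nu t}-e^{-\lambda_it}u_0\big)g_i\,d\mu\Big|\le\frac{C_i'(1+\sqrt t)}\nu\|u_0\|_2 .$$
Since $u_0$ is arbitrary, $(S^\nu_{\nu t})^*g_i\to P_tg_i$ in $L^2$. Conclude with Remark 3.5. ∎

We now remove the friction. Suppose $\Omega$ is noncollapsed, meaning that $m$ is a multiple of $\mathcal H^N$. Then $\operatorname{tr}\operatorname{Hess}g=\Delta g$ by [H, DG]. Define solutions of
$$\partial_tf+Xf=\nu\Delta_vf\tag{4.2}$$
as in Definition 1.3, with $L\varphi$ replaced by $\gamma^{-1}\Delta_v(\gamma\varphi)$. Here $\gamma$ also denotes the Gaussian density. On a manifold these are the bounded distributional solutions.

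**Proposition 4.3.** *If $\Omega$ is noncollapsed and without boundary, then (4.2) has exactly one solution for each $f_0\in L^\infty(\mu)$.*

*Proof.* For existence, replace $e^{\nu hL}$ by $e^{\nu h\Delta_v}$ in the definition of $Q_h$. This operator contracts $L^\infty$. Its predual $\varphi\mapsto\gamma^{-1}e^{\nu h\Delta_v}(\gamma\varphi)$ is differentiable at $h=0$ in $L^1(\mu)$ for $\varphi\in\mathcal C_0$. So the analogue of (3.7) holds, and a weak-$*$ limit is a solution.

For uniqueness, let $f$ be a solution with $f_0=0$. The proof of Lemma 3.1 is unchanged, since $\Delta_v-L$ has first order. So Lemma 3.2 applies with $G=-\nu\nabla_vf$ and $b=\nu\langle v,\nabla_vf\rangle$.

In (3.1) we now have $\operatorname{div}e_a=\operatorname{tr}\nabla e_a$. Also $\langle\nabla_Ze_a,e_b\rangle$ is antisymmetric in $a,b$ a.e. on $V$. Hence $z\cdot\Gamma=0$, and $X(\chi\theta)=\dot\chi\theta$ for radial $\theta$.

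Take $\beta(s)=s^2$ and $\theta=\omega/\gamma$, where $0\le\omega\in C_c^\infty$ is radial. Dropping the dissipation term in (3.5) gives
$$\iint f_t^2\chi\omega\,dv\,dm\le\int_0^t\!\iint f_s^2(\dot\chi\omega+\nu\chi\Delta\omega)\,dv\,dm\,ds .$$
Sum over framed functions and let $\chi\to1$ as in Lemma 2.4. Then let $\omega$ tend to $e^{-\sqrt{1+|v|^2}}$ in $W^{2,1}(\mathbb R^n)$. This weight satisfies $\Delta\omega\le C\omega$, so $f=0$ by Gronwall's lemma. ∎

**Remark 4.4.** Theorem 1.6 (4) fails when the dimension drops, even with bounded sectional curvature. Let $a$ be a smooth, positive, nonconstant function on the circle. Give the torus the metric $dx^2+k^{-2}a(x)^2dy^2$ and its normalized volume. These spaces converge to the circle with measure proportional to $a\,dx$.

Let $(v_1,v_2)$ be the orthonormal velocity coordinates and let $g=g(x)$ be smooth. For functions independent of $y$, equation (1.1) does not involve $k$. So $S^k_t\dot g=u_t(x,v_1,v_2)$ is the same function for all $k$. If it converged in $L^2$ to a function on the limit bundle, then $u_t$ would be independent of $v_2$. But
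$$\partial_tu_t|_{t=0}=-g''v_1^2-(a'/a)g'v_2^2-\nu g'v_1,$$
which depends on $v_2$ when $g=a$.
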